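# A short convergence proof for the projected gradient method in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Graña Drummond and Iusem for the projected gradient method in vector optimization. The theorem assumes that the objective is continuously differentiable and convex with respect to the ordering cone, that the exogenous stepsizes are square summable but not summable, and that the value at some feasible point is a lower bound for the values at all iterates. It concludes that the iterates converge to a weakly efficient solution. Our proof uses one inequality for the search direction and one for a rejected Armijo step. It needs no multipliers, no limits of normalized directions and no continuity properties of the subproblem. The same estimates give the inexact version of the theorem and, for a constant stepsize parameter and a positive Armijo constant, stationarity of cluster points without convexity.

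**Key words:** vector optimization, weak efficiency, projected gradient method, Armijo search, quasi-Fejér convergence.

## 1 Introduction

### 1.1 The problem

Let $K\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. Write $w\preceq w'$ when $w'-w\in K$, and $w\prec w'$ when $w'-w\in\operatorname{int}(K)$. Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $J_f$. We study the problem

$$\min\nolimits_K f(x)\quad\text{s.t. } x\in C. \tag{1}$$

A point $x\in C$ is *weakly efficient* if no $z\in C$ satisfies $f(z)\prec f(x)$. It is *stationary* if no $z\in C$ satisfies $J_f(x)(z-x)\prec0$. The function $f$ is *$K$-convex* if $f(\lambda x+(1-\lambda)z)\preceq\lambda f(x)+(1-\lambda)f(z)$ for all $x,z\in\mathbb R^n$ and $\lambda\in(0,1)$.

### 1.2 Projected gradient methods for vector-valued problems

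Steepest descent was extended to multiobjective problems by Fliege and Svaiter [6], and to general cones by Graña Drummond and Svaiter [10]. Graña Drummond and Iusem [9] introduced the projected gradient method for (1). Their main result, [9, Theorem 2], treats $K$-convex objectives. It combines an Armijo search with normalized exogenous stepsizes, square summable but not summable, like those used in [1] for scalar problems. It states that the iterates converge to a weakly efficient point, provided that their values have a lower bound in $f(C)$.

The proof in [9] represents the search direction by multipliers, using the subdifferential formula for a maximum of convex functions. From this it derives a distance estimate, to which it applies the quasi-Fejér convergence theorem of [5]. To identify the limit, it extracts a subsequence of Armijo steps tending to zero and compares the search direction with an auxiliary vector of equal length. It then extracts a convergent subsequence of normalized directions and passes to the limit in difference quotients.

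Later work has concentrated on a constant stepsize parameter. Full convergence for that variant was proved by Iusem [11] for convex scalar problems, and by Fukuda and Graña Drummond [7, 8] for $K$-convex ones. The quasiconvex case is treated in [2]. The analysis closest to ours is that of Bello-Cruz, Melo, Prudente and Serra [3], for a proximal gradient method with $K=\mathbb R^m_+$ and a different line search. It relies on a sufficient decrease of the objective, and it identifies the limit through the continuity of the solution of the subproblem, with the parameter held fixed. Neither tool is directly available for [9, Theorem 2], where the parameter may tend to zero and the Armijo constant may be zero.

### 1.3 The proof in this paper

We prove [9, Theorem 2] under its original hypotheses, from two estimates. In both, $v^k$ is the search direction and $\beta_k$ is the stepsize parameter.

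i) The variational inequality for $v^k$ controls the distance from the iterates to any feasible point. It also keeps $\|v^k\|/\beta_k$ away from zero if the limit of the iterates is not weakly efficient.

ii) Whenever the Armijo search rejects a step, $\|v^k\|/\beta_k$ is bounded by a constant times the variation of the Jacobian along that step.

If the limit were not weakly efficient, the distance estimate would force infinitely many rejections, and i) and ii) would contradict each other.

The ingredients have precedents. The distance estimate and its summation follow the plan of [9], and the passage from that estimate to convergence is the usual quasi-Fejér argument [5]. A multiplier-free distance estimate appears in [3, Lemma 4.1]. A rejected step is used to bound the direction in the proof of [3, Theorem 4.4]; for scalar line search arguments of this type, see [4]. The simplification here comes from retaining the factor $\beta_k$ in ii) and returning the resulting bound to the same inequality that gave i). The limit is then identified without examining the subproblem at the limit or any limiting direction.

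Section 2 contains the whole proof. Section 3, which is not needed for it, derives the other three theorems of [9] from the same estimates.

## 2 The exact method: convex case

### 2.1 The algorithm

Let $K^*=\{y:\langle y,w\rangle\ge0\ \ \forall w\in K\}$. Fix a compact set $G$ of unit vectors whose convex hull generates the cone $K^*$, and put

$$\varphi(w)=\max_{y\in G}\langle y,w\rangle .$$

Fix also $x^0\in C$, $\sigma\in[0,1)$ and positive numbers $\alpha_k$ with

$$\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty. \tag{2}$$

Given $x^k\in C$, write $J_k=J_f(x^k)$ and $\eta_k=\max_{y\in G}\|J_k^ty\|$. The method stops if $\eta_k=0$ or if $x^k$ is stationary. Otherwise it sets $\beta_k=\alpha_k/\eta_k$ and computes

$$v^k=\operatorname*{argmin}_{v\in C-x^k}\psi_k(v),\qquad\text{where}\quad\psi_k(v)=\tfrac12\|v\|^2+\beta_k\varphi(J_kv). \tag{3}$$

The minimizer exists and is unique, because $\psi_k$ is continuous and strongly convex. The steplength $\gamma_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ which passes the Armijo test

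$$f(x^k+tv^k)\preceq f(x^k)+\sigma tJ_kv^k, \tag{4}$$

and the next iterate is $x^{k+1}=x^k+\gamma_kv^k$.

### 2.2 Preliminaries

Throughout this section $f$ is $K$-convex.

A closed convex cone satisfies $K^{**}=K$ [12, Theorem 14.1]. Hence $w\preceq w'$ if and only if $\langle y,w\rangle\le\langle y,w'\rangle$ for all $y\in G$. Thus the continuous, convex and positively homogeneous function $\varphi$ is nondecreasing for $\preceq$, and $w\preceq0$ if and only if $\varphi(w)\le0$. Likewise, $w\prec0$ if and only if $\varphi(w)<0$. Here "if" follows from continuity. For "only if", take $y\in G$ attaining $\varphi(w)$; then $w+\varepsilon y\preceq0$ for some $\varepsilon>0$, so $\varphi(w)\le-\varepsilon$.

Each function $\langle y,f(\cdot)\rangle$ with $y\in G$ is convex, so the gradient inequality gives

$$\varphi\big(J_f(x)(z-x)\big)\le\varphi\big(f(z)-f(x)\big)\qquad\text{for all }x,z\in\mathbb R^n. \tag{5}$$

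By (5), stationary points are weakly efficient. If $\eta_k=0$, then $\varphi(J_kv)=0$ for all $v$, so $x^k$ is stationary. Therefore the method can stop only at a weakly efficient point, and we assume from now on that it does not stop.

The first estimate concerns the direction.

**Proposition 1.** *If $x^k\in C$, then*

$$\|v^k\|^2\le-2\beta_k\varphi(J_kv^k),\qquad\|v^k\|\le2\alpha_k, \tag{6}$$

*and, for every $z\in C$,*

$$\langle v^k,x^k-z\rangle\le\alpha_k\|v^k\|+\beta_k\varphi\big(f(z)-f(x^k)\big). \tag{7}$$

*Proof.* The first inequality in (6) says that $\psi_k(v^k)\le\psi_k(0)=0$. The definition of $\eta_k$ gives $-\beta_k\varphi(J_kv^k)\le\alpha_k\|v^k\|$, and the second inequality follows.

Let $u=z-x^k$ and $t\in(0,1]$. Compare $v^k$ with $v^k+t(u-v^k)\in C-x^k$. By minimality of $v^k$ and convexity of $\varphi$,

$$0\le t\langle v^k,u-v^k\rangle+\tfrac{t^2}{2}\|u-v^k\|^2+t\beta_k\big[\varphi(J_ku)-\varphi(J_kv^k)\big].$$

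Divide by $t$, let $t\to0$ and discard the term $-\|v^k\|^2$. This gives

$$\langle v^k,x^k-z\rangle\le-\beta_k\varphi(J_kv^k)+\beta_k\varphi\big(J_k(z-x^k)\big). \tag{8}$$

The first term on the right is at most $\alpha_k\|v^k\|$, and (5) bounds the second one. □

The second estimate concerns the line search. Its proof uses only the first inequality in (6), and does not use convexity of $f$.

**Proposition 2.** *If $x^k\in C$ and the test (4) fails at some $t>0$, then $v^k\neq0$ and there is $s\in(0,t)$ such that*

$$\frac{\|v^k\|}{\beta_k}\le\frac{2}{1-\sigma}\,\big\|J_f(x^k+sv^k)-J_k\big\|. \tag{9}$$

*Proof.* Failure of (4) means that $\langle y,f(x^k+tv^k)-f(x^k)\rangle>\sigma t\langle y,J_kv^k\rangle$ for some $y\in G$. In particular, $v^k\ne0$. By the mean value theorem, the left side equals $t\langle y,J_f(x^k+sv^k)v^k\rangle$ for some $s\in(0,t)$. Hence, by (6),

$$\big\langle y,[J_f(x^k+sv^k)-J_k]v^k\big\rangle>-(1-\sigma)\langle y,J_kv^k\rangle\ge\frac{1-\sigma}{2\beta_k}\|v^k\|^2 .$$

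Since $\|y\|=1$, the Cauchy–Schwarz inequality yields (9). □

For fixed $k$, the right side of (9) tends to zero with $s$. So (4) holds for all small $t$, and $\gamma_k$ is well defined. Moreover, $x^{k+1}\in C$ by convexity of $C$, and $J_kv^k\preceq0$ by (6). By induction and (4),

$$x^k\in C\quad\text{and}\quad f(x^{k+1})\preceq f(x^k)\qquad\text{for all }k. \tag{10}$$

### 2.3 Convergence of the method

Let $T=\{z\in C: f(z)\preceq f(x^k)\text{ for all }k\}$.

**Theorem 1** ([9, Theorem 2]). *Let $f$ be $K$-convex and let $\{x^k\}$ be generated by the method of Subsection 2.1. If $T\ne\emptyset$, then $\{x^k\}$ converges to a weakly efficient solution of* (1).

*Proof.* Expand $\|x^k-z+\gamma_kv^k\|^2$ and use (7), together with $\|v^k\|\le2\alpha_k$ and $\gamma_k\le1$. For every $z\in C$ we get

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+8\alpha_k^2+2\gamma_k\beta_k\varphi\big(f(z)-f(x^k)\big). \tag{11}$$

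If $z\in T$, the last term is nonpositive. Then $\|x^k-z\|^2+8\sum_{j\ge k}\alpha_j^2$ is nonincreasing, so $\|x^k-z\|$ converges. Since $T\neq\emptyset$, the sequence $\{x^k\}$ is bounded and has a cluster point $x^*$. By (10) and closedness of $C$ and $K$, we have $x^*\in T$. Thus $\|x^k-x^*\|$ converges, necessarily to zero.

Suppose that $f(z)\prec f(x^*)$ for some $z\in C$, and put $\mu=-\varphi(f(z)-f(x^*))>0$. Since $x^*\in T$, we have $\varphi(f(z)-f(x^k))\le-\mu$ for all $k$. Then (7) gives

$$\mu\le\big(\alpha_k+\|x^k-z\|\big)\frac{\|v^k\|}{\beta_k}\qquad\text{for all }k, \tag{12}$$

and summing (11) gives $\sum_k\gamma_k\beta_k<\infty$. But $\sum_k\beta_k=\infty$ by (2), because $\eta_k\le\|J_k\|$ is bounded. So the test (4) fails at $t=1$ for infinitely many $k$. Since $x^k\to x^*$, $v^k\to0$ and $J_f$ is continuous, (9) shows that $\|v^k\|/\beta_k\to0$ along these indices. This contradicts (12). □

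## 3 Inexact variants of the method

We begin with the convex case. Replace (3) by the requirement that, for some $y^k$ in the convex hull of $G$,

$$v^k=\operatorname*{argmin}_{v\in C-x^k}\Big\{\tfrac12\|v\|^2+\beta_k\langle y^k,J_kv\rangle\Big\}\qquad\text{and}\qquad\psi_k(v^k)\le0. \tag{13}$$

Theorem 4 of [9] uses the same directions, but asks that $\psi_k(v^k)\le\delta\min_{C-x^k}\psi_k$ for a fixed $\delta\in(0,1]$. That condition implies $\psi_k(v^k)\le0$, so the next result contains that theorem.

**Theorem 2.** *Let $f$ be $K$-convex, and let $\{x^k\}$ be generated by the method of Subsection 2.1 with* (13) *in place of* (3). *If $T\ne\emptyset$, then $\{x^k\}$ converges to a weakly efficient solution of* (1).

*Proof.* Section 2 uses the definition of $v^k\in C-x^k$ only through Proposition 1, so it suffices to check (6) and (7). The inequalities (6) follow from $\psi_k(v^k)\le0$, as before. The derivation of (8) applies with the linear function $\langle y^k,\cdot\rangle$ in place of $\varphi$. Since $\|J_k^ty^k\|\le\eta_k$ and $\langle y^k,\cdot\rangle\le\varphi$, we obtain (7) from (5). □

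We now drop convexity. Fix $\beta>0$, $\sigma\in(0,1)$ and $\delta\in(0,1]$. Put $\beta_k=\beta$ for all $k$, and let $v^k\in C-x^k$ be any vector with

$$\psi_k(v^k)\le\delta\min_{v\in C-x^k}\psi_k(v). \tag{14}$$

The steplengths and iterates are defined as in Subsection 2.1. Since $\psi_k(v^k)\le0$, the first inequality in (6) holds, and hence so do Proposition 2 and (10). The following statement is [9, Theorem 3]; for $\delta=1$ it is [9, Theorem 1].

**Theorem 3.** *Let $f$ be continuously differentiable, and let $\{x^k\}$ be generated with $\beta_k=\beta$, $\sigma\in(0,1)$ and directions satisfying* (14). *Then every cluster point of $\{x^k\}$ is feasible and stationary.*

*Proof.* Let $x^k\to x^*$ along an infinite set $N$ of indices. Then $x^*\in C$. Fix $y\in G$. The sequence $\langle y,f(x^k)\rangle$ is nonincreasing and has a convergent subsequence, so it converges. By (4) and the first inequality in (6),

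$$\langle y,f(x^k)-f(x^{k+1})\rangle\ge\frac{\sigma\gamma_k}{2\beta}\|v^k\|^2\ge\frac{\sigma}{2\beta}\|\gamma_kv^k\|^2 .$$

Hence $\gamma_kv^k\to0$. For each $k$, either $\gamma_k=1$, or the test (4) failed at $t=2\gamma_k$ and (9) holds with $\|sv^k\|\le2\|\gamma_kv^k\|$. It follows that $v^k\to0$ along $N$, and therefore $\psi_k(v^k)\to0$ along $N$.

Take $z\in C$ and $\tau\in(0,1]$. By (14), $\psi_k(v^k)\le\delta\,\psi_k(\tau(z-x^k))$. Passing to the limit along $N$ and dividing by $\delta\tau$, we get

$$0\le\tfrac{\tau}{2}\|z-x^*\|^2+\beta\varphi\big(J_f(x^*)(z-x^*)\big).$$

Letting $\tau\to0$ gives $\varphi(J_f(x^*)(z-x^*))\ge0$ for all $z\in C$, which is stationarity of $x^*$. □

## 4 Final remarks

The hypothesis $T\ne\emptyset$ in Theorems 1 and 2 is also necessary, since by (10) any limit of $\{x^k\}$ belongs to $T$.

The proof of Theorem 1 uses little about the line search. It needs the monotonicity in (10), and the bound (9) whenever the unit step is rejected. It needs neither a sufficient decrease nor any estimate on the size of the shortened steps. This is why the case $\sigma=0$ requires no separate treatment.
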